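# Score-free Optimal Conformal Prediction for Full Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

A model ranks $N$ items, the true relative order of $n$ calibration items is known, and we want prediction sets for the absolute ranks of the others. Existing conformal methods fix a non-conformity score and try to approach an oracle that knows the absolute calibration ranks. We compete with all order-respecting scores at once and determine what this costs. Call a family of rank intervals a *band* if each interval contains its predicted rank and both endpoints are nondecreasing in that rank. We give a polynomial-time procedure with finite-sample coverage under exchangeability alone. For $n\le N/2$, its expected set size exceeds that of the best band, chosen with knowledge of the entire true ranking, by at most a constant times
$$\sqrt{g(g+\mu)}\,\log^{3/4}(e+\mu/g).$$
Here $g=N/n$, and $\mu$ is the model's unknown mean absolute rank error. The rate, including the exponent $3/4$, is minimax optimal among valid procedures that output bands. It is optimal up to the logarithm among all valid procedures.

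## 1 Introduction

A predicted ranking is more useful when it says how far each item may be from its true position. Conformal prediction can supply such statements without modelling assumptions. In full ranking, however, the absolute rank of a calibration item depends on the unlabelled items, so its non-conformity score cannot be computed.

Fermanian et al. (2025) addressed this with Transductive Conformal Prediction for Ranking (TCPR), which bounds the missing scores. Liao et al. (2026) proposed Distribution-informed Conformal Ranking (DCR), which averages them over a negative hypergeometric law and gives smaller sets. Their study exposes two remaining sources of inefficiency. First, the gap to the oracle is largest for precise models, because the negative hypergeometric law ignores the model. Second, the score matters: their value-based score adapts to position, while their rank-based score does not, and neither is always better. How small, then, can valid rank intervals be for a given model?

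We answer this with Band-optimal Conformal Ranking (**BCR**). It locates the calibration items by a sign test that uses the model's predictions, learns a score by minimum cuts, and calibrates that score. Uniform convergence fails for bands, so the learning step needs a different argument. We use a maximum flow to reduce an arbitrary ranking to points of bounded density, where the up-right matching theorem applies.

Our contributions are as follows.

- **Validity and efficiency for every model.** BCR has finite-sample coverage and matches the best band up to the rate above. It needs no density, smoothness or margin condition.
- **No $N/\sqrt n$ floor.** For a perfect model, BCR's sets have expected size $O(N/n)$.
- **Matching lower bounds.** The rate is optimal among band procedures at every precision level. Once $\mu$ exceeds a constant multiple of $N/n$, revealing the absolute calibration ranks would not improve it.

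## 2 Background

**Full ranking setup.** There are $N=n+m$ pairs $(X_i,Y_i)$, of which the first $n$ are used for calibration.

**Assumption 2.1.** The pairs are exchangeable and the $Y_i$ are almost surely distinct.

A pre-trained model, which may use the bag of all features, assigns a value to each item. Sorting these values, with ties broken at random, gives the predicted ranks. We name each item by its predicted rank $v\in[N]$ and write $\pi(v)$ for its absolute rank. Given the permutation $\pi$, the calibration set $T$ is a uniformly random $n$-subset of $[N]$. We work conditionally on $\pi$, and every $\pi$ can occur.

A *procedure* uses $T$, the order that $\pi$ induces on $T$, and external randomness to output sets $\hat{\mathcal C}(v)\subseteq[N]$. Let $V$ be a uniformly chosen test item and fix $\alpha\in(0,1/2]$. The procedure is *valid* if $\mathbb P_\pi(\pi(V)\in\hat{\mathcal C}(V))\ge1-\alpha$ for every $\pi$. Put $\mathrm{Size}_\pi=\mathbb E_\pi|\hat{\mathcal C}(V)|$ and
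$$g=\frac Nn,\qquad \mu(\pi)=\frac1N\sum_v|\pi(v)-v|\le\frac N2,\qquad \rho(x)=\sqrt{g(g+x)}\,\log^{3/4}(e+x/g).$$
Constants $c,C$ are absolute, and $c_\alpha,C_\alpha$ depend only on $\alpha$. All are positive and may change from line to line.

**TCPR and DCR.** Both methods use the RA score $|r-v|$ or the VA score $|A_{(r)}-A_{(v)}|$, where $A_{(1)}\le\dots\le A_{(N)}$ are the model's values. TCPR maximizes each calibration score over a rank envelope. DCR takes a quantile of the mixture $F_{\rm mix}$ obtained by drawing each absolute rank from its law given the relative rank.

That law need not hold once the predicted rank is also given, and the coverage claim in Theorem 3.2 of Liao et al. fails as stated.

**Example 2.2.** Take $n=9$, $m=1$, $\alpha=0.1$ and the RA score, and let $\pi$ swap $4$ and $6$. Suppose the test item is one of these two. Its partner's imputed score exceeds $1$ with probability at most $0.6$, and no other imputed score exceeds $1$. Hence $F_{\rm mix}(1)\ge1-0.6/9>0.9$, so the threshold is at most $1$, while the test score is $2$. DCR therefore covers with probability at most $0.8$.

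**Bands and the benchmark.** A *band* is a set of cells
$$B=\{(v,r)\in[N]^2:\ a(v)\le r\le b(v)\},$$
where $a,b:[N]\to[N]$ are nondecreasing and $a(v)\le v\le b(v)$. Write $B(v)$ for the interval at $v$ and $w(B)=|B|/N$ for the mean width. RA and VA sets are bands. So are VA sets after any increasing transformation of the model's values.

Our benchmark is
$$\mathrm{OPT}(\pi)=\min\Big\{\mathbb E\,w(B):\ B\text{ a random band},\ \mathbb E\,\#\{v:\pi(v)\notin B(v)\}\le\alpha N\Big\}.$$
It is chosen with full knowledge of $\pi$, and allowing randomization only lowers it. Markov's inequality gives $\mathrm{OPT}(\pi)\le1+2\mu(\pi)/\alpha$.

## 3 Methodology and theoretical analysis

Let $k=\lfloor n/6\rfloor$. If $n<6$, BCR returns $[N]$. All proofs are in Appendix B.

**Locating the unobserved ranks.** Let $\kappa(r)=\#\{v\le r:\pi(v)>r\}$. This function is 1-Lipschitz and has average $\mu(\pi)/2$. Since $\pi$ is a bijection, exactly $\kappa(r)$ items cross $r$ in the opposite direction. This balance gives a sign test.

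Let $v_1,\dots,v_k$ be independent uniform draws from $[N]$. For an item $v$ and a candidate rank $r$, put
$$K^+=\#\{i:v_i>r,\ \pi(v_i)\le\pi(v)\},\qquad K^-=\#\{i:v_i\le r,\ \pi(v_i)>\pi(v)\},$$
$$J_v=\{r\in[N]:(K^+-K^-)^2\le2t(K^++K^-)\}.\tag{1}$$
Computing $J_v$ requires only comparisons between $v$ and the draws. Let $\mathrm{rad}_v=\max_{r\in J_v}|r-\pi(v)|$, or $0$ if $J_v$ is empty.

**Proposition 3.1 (Model-informed rank sets).** For $t\ge1$, we have $\mathbb P(\pi(v)\notin J_v)\le2e^{-t}$. For every $x\ge t$,
$$\mathbb P\Big(\mathrm{rad}_v>C\big(gx+\sqrt{gx\,\kappa(\pi(v))}\big)\Big)\le5e^{-x}.$$

**Learning the score.** For a set $G$ of items, let $\mathrm{err}_G(B)$ be the fraction of $v\in G$ with $J_v\not\subseteq B(v)$. For a price $p\ge0$, define
$$L_{p,G}(B)=w(B)+p\,\mathrm{err}_G(B).$$

Given a training set $T_1$ and an integer $j\ge1$, set $p=jg$. Let $h$ be the power of two in $[\sqrt{gp},2\sqrt{gp})$. Take the largest band minimizing $L_{p,T_1}$. Define $B_j$ as the union of the squares of the $h\times h$ grid that meet this band, intersected with $[N]^2$.

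Empirical and population errors are not uniformly close over bands. For example, bands shatter the points $(v,v+1)$, $v<N$, of a cyclic shift. Nevertheless, the $B_j$ are nearly optimal.

**Proposition 3.2 (Learning bands without assumptions).** Fix $\Omega\subseteq[N]$ with $|\Omega|\ge N/2$, and arbitrary sets $J_v\subseteq[N]$. Let $T_1$ be a uniform $k$-subset of $\Omega$. Then $B_1\subseteq B_2\subseteq\cdots$ are bands. For $p=jg$, put
$$L_p^*=\min_BL_{p,\Omega}(B),\qquad \mathcal E_j=\big(L_{p,\Omega\setminus T_1}(B_j)-L_p^*\big)_+.$$
For all $x\ge1$,
$$\mathbb P\Big(\mathcal E_j>C\big(\rho(p)+p\sqrt{x/n}\big)\Big)\le Ce^{-x}.$$

**Band-optimal conformal ranking (BCR).** The algorithm joins these steps with split conformal calibration.

> **Algorithm 1 (BCR).**
>
> 1. **Split.** Order $T$ at random and make $3k$ draws. If $d$ distinct items have been drawn so far, repeat a uniformly chosen one with probability $d/N$; otherwise take the next unused item of $T$. Let $\Omega$ be the items of $[N]$ not drawn. Let $T_1,T_2$ be the next two groups of $k$ unused items of $T$.
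> 2. **Locate.** Form $k$ pairs from the first $2k$ draws, and let $\hat\lambda$ be the number of pairs that the model misorders. Set $\delta=\alpha/(2+2\hat\lambda)$ and $t=\log(4/\delta)$. Define $J_v$ by (1) from the last $k$ draws.
> 3. **Learn.** Compute $B_1,\dots,B_{n^2}$ from $T_1$. Let $B_0$ be the diagonal and $B_{n^2+1}=[N]^2$. Define $S_v=\min\{j\ge1:J_v\subseteq B_j(v)\}$.
> 4. **Calibrate.** Draw independent uniforms $U$ and $U_v$, $v\in T_2$, on $(0,1)$. Let $\hat s$ be the $\lceil(k+1)(1-\alpha+\delta)\rceil$-th smallest value of $S_v-U_v$ on $T_2$. If this index exceeds $k$, set $\hat s=n^2+1$.
> 5. **Return** the band $\hat B=B_{\lfloor\hat s+U\rfloor}$.

Each $B_j$ is obtained from one minimum cut, so BCR runs in polynomial time.

**Theorem 3.3 (Marginal validity).** BCR is valid for all $n,m\ge1$.

**Efficiency and comparison with the oracle.** The next theorem is our main result.

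**Theorem 3.4 (Efficiency for every model).** If $m\ge n$, then for every permutation $\pi$,
$$\mathrm{Size}_\pi(\mathrm{BCR})\le\mathrm{OPT}(\pi)+C_\alpha\,\rho(\mu(\pi)).$$

**Corollary 3.5 (All oracles at once).** Let $m\ge n$. Take any score whose sublevel sets are bands, even one chosen with knowledge of $\pi$. Let Oracle be split conformal prediction with this score and the true absolute calibration ranks. Then
$$\mathrm{Size}_\pi(\mathrm{BCR})\le\mathrm{Size}_\pi(\mathrm{Oracle})+C_\alpha\,\rho(\mu(\pi)).$$

**Optimality.** For a procedure, define
$$\mathrm{Exc}(\mu)=\max_{\pi:\ \mu(\pi)\le\mu}\{\mathrm{Size}_\pi-\mathrm{OPT}(\pi)\}.$$

**Theorem 3.6 (Lower bounds).** Let $m\ge n$ and $0\le\mu\le N/2$.

(a) Every valid procedure that outputs a band satisfies $\mathrm{Exc}(\mu)+1\ge c_\alpha\,\rho(\mu)$. If $\mu\ge C_\alpha g$, this holds even when the procedure is told the absolute calibration ranks.

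(b) Every valid procedure satisfies
$$\mathrm{Exc}(\mu)+1\ge c_\alpha\Big(\sqrt{g(g+\mu)}+\sqrt\mu\,\log^{3/4}(e+\mu)\Big).$$

Thus $\rho(\mu)$ is the minimax rate among band procedures, and BCR attains it without knowing $\mu$. When $m/n$ is bounded, it is also the minimax rate among all procedures.

## 4 Illustrations

The following are consequences of the theorems. We report no experiments.

**Precise models.** For $m\ge n$, most of the negative hypergeometric laws used by DCR are spread over order $N/\sqrt n$ ranks. Its RA intervals therefore have at least this order of length, even for a perfect model. BCR's expected size for a perfect model is $O(N/n)$, which is optimal by Theorem 3.6(b).

More generally, suppose $\mathrm{OPT}=\epsilon N$ and $\mu=O(\epsilon N)$. Then BCR has size $(1+o(1))\,\mathrm{OPT}$ once $n\gg1/\epsilon$. The $N/\sqrt n$ floor would require $n\gtrsim1/\epsilon^2$.

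**Localized errors.** Suppose the model is exact except on $2\alpha N$ consecutive items, which it orders at random. The RA oracle must cover about half of these, so it gives every item an interval of length of order $\alpha N$.

Instead, with probability $1/2$ give each of these items the whole block, and use singletons in all other cases. This shows $\mathrm{OPT}\le1+2\alpha^2N$. For small $\alpha$ and large $n$, BCR therefore beats the RA oracle by a factor of order $1/\alpha$.

## 5 Related work

**Ranking and uncertainty quantification.** The closest works are Fermanian et al. (2025) and Liao et al. (2026). From the former we take the device of replacing a latent rank by a confidence set and paying for it in the level. The latter's findings on model precision and score adaptivity prompted our question. Neither proves a bound on excess size. Lee and Ren (2026) study ranks among the test items alone, with different error criteria. Zheng et al. (2026) study conformal inference for latent variables. Our sign test is that of McNemar (1947). Its use of predictions on unlabelled items is in the spirit of prediction-powered inference (Angelopoulos et al., 2023).

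**Conformal prediction and small sets.** We use split conformal calibration (Vovk et al., 2005) of nested sets (Gupta et al., 2022). Volume guarantees usually assume a regular density (Lei et al., 2013; Ohn, 2026) or rely on uniform convergence over a class of sets (Scott and Nowak, 2006; Gao et al., 2025; Le Bars and Humbert, 2025). Proposition 3.2 uses neither.

Our objective is an excess mass criterion (Polonik, 1995). Its minimum cut form and the nesting of its minimizers are classical (Rhys, 1970; Topkis, 1978). The exponent $3/4$ comes from up-right matching of uniform points (Shor, 1986; Rhee and Talagrand, 1988; Leighton and Shor, 1989). To our knowledge, using the dual flow to transfer that bound to learning under arbitrary populations is new.

## 6 Conclusion

Valid rank intervals can match the best band for every model, and the price is $\rho(\mu)$. This is of order $N/n$ for a perfect model and $Nn^{-1/2}\log^{3/4}n$ in the worst case.

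Two limitations remain. When $m/n$ is unbounded, we have not excluded that sets other than bands save part of the factor $\log^{3/4}$. Also, BCR splits the calibration set, and we have not optimized its constants.

## Appendix A. Known results used

Besides standard symmetrization and concentration inequalities, we use the following facts.

**(A1) Sampling without replacement** (Hoeffding, 1963; van der Vaart and Wellner, 1996, Proposition A.1.9). Sample vectors from a finite population. The expectation of a convex function of their sum is no larger without replacement than with replacement.

**(A2) Up-right matching** (Shor, 1986; Rhee and Talagrand, 1988; Leighton and Shor, 1989). Let $y_i$ be independent uniforms on $[0,1]$, and let $\varepsilon_i$ be independent fair signs. Then
$$\Upsilon_s:=\mathbb E\max_{0\le\beta_1\le\dots\le\beta_s\le1}\ \sum_{i\le s}\varepsilon_i\mathbf 1\{y_i\le\beta_i\}\ \asymp\ \sqrt s\,\log^{3/4}(e+s).$$
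To recognize the usual statement, sort $s$ signed uniform points of the square by abscissa. By König's theorem, the maximum counts the plus points left over by a maximum matching to minus points lying below and to the right.

**(A3) Random walks** (Kingman, 1962). A walk from $0$ with i.i.d. steps of mean $-a<0$ and variance $\sigma^2$ has expected supremum at most $\sigma^2/(2a)$.

**(A4) Inversions** (Diaconis and Graham, 1977). The number of inversions of $\pi$ lies between $N\mu(\pi)/2$ and $N\mu(\pi)$.

Finally, $\rho$ is increasing, and differentiation shows that $\rho(x)/(g+x)$ is decreasing. Hence
$$\rho(x)\le g+x,\qquad \rho(x)\le\rho(\mu)\Big(1+\frac{g+x}{g+\mu}\Big).\tag{2}$$

## Appendix B. Proofs

We write $\langle f\rangle_G$ for the average of $f$ over $G$. Note that $n/12\le k\le n/6$.

### B.1 Proof of Proposition 3.1

Put $r_0=\pi(v)$ and $\kappa=\kappa(r_0)$. Write $D(r)=K^+-K^-$ and $K(r)=K^++K^-$. At $r_0$, the two counts refer to disjoint sets of equal size $\kappa$. Given $K_0=K(r_0)$, the difference $D(r_0)$ is therefore a sum of $K_0$ fair signs. Thus
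$$\mathbb P\big(D(r_0)^2>2xK_0\big)\le2e^{-x},$$
and $x=t$ gives the first claim.

Since $\mathbb Ee^{K_0}\le e^{2\mathbb EK_0}$, we have $K_0\le4\kappa/g+x$ except with probability $e^{-x}$. Let $Z$ count the draws in $(\min(r,r_0),\max(r,r_0)]$. The identity
$$D(r)=\#\{i:\pi(v_i)\le r_0\}-\#\{i:v_i\le r\}$$
gives $|D(r)-D(r_0)|=Z$. Also $K(r)\le K_0+Z$. Outside the two exceptional events, $r\in J_v$ therefore implies $Z\le2\sqrt{2x(K_0+Z)}$, and hence
$$Z\le y:=8x+\sqrt{8x(4\kappa/g+x)}.$$

Let $\ell=\lceil4yN/k\rceil$. Consider each of $(r_0-\ell,r_0]$ and $(r_0,r_0+\ell]$ that lies within $[N]$. Its expected number of draws is at least $4y$, so it contains more than $y$ draws except with probability $e^{-y}\le e^{-x}$. With probability at least $1-5e^{-x}$, we conclude that $\mathrm{rad}_v<\ell\le C(gx+\sqrt{gx\kappa})$. ∎

### B.2 Proof of Proposition 3.2

Bands are closed under union and intersection. Let $D_v$ be the smallest band with $J_v\subseteq D_v(v)$. Then $J_v\subseteq B(v)$ if and only if $D_v\subseteq B$.

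**Lemma B.1.** The $B_j$ are well-defined nested bands. Rounding increases $w$ by at most $4h$, and $w(B_j)\le10p$. At most $16^{\lceil N/h\rceil}$ bands are unions of grid squares.

*Proof.* The map $B\mapsto\mathbf 1\{D_v\subseteq B\}$ is supermodular, so $L_p=L_{p,T_1}$ is submodular. Let $B$ and $B'$ be minimizers at prices $p\le p'$. Since $\mathrm{err}$ is decreasing in the band,
$$L_{p'}(B\cup B')-L_{p'}(B')\le L_{p'}(B)-L_{p'}(B\cap B')\le L_p(B)-L_p(B\cap B')\le0.$$
So largest minimizers exist and are nested. The dyadic grids coarsen as $p$ grows, so rounding preserves the nesting.

A rounded band is described by two nondecreasing maps from $[\lceil N/h\rceil]$ to itself, which gives the count. Its upper endpoint at $v$ is at most $b(\min(v+h,N))+h$. By telescoping, this exceeds $b(v)$ by at most $2h$ on average. The lower endpoint is treated in the same way.

Comparison with the diagonal shows that a minimizer has $w\le1+p$. Since $h\le2p$, we get $w(B_j)\le10p$. ∎

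**Lemma B.2.** Let $p\ge g$. Let $z_1,\dots,z_k$ be i.i.d. in $[N]^2\cup\{\dagger\}$, where each cell has probability at most $1/(pN)$. Then
$$\mathbb E\max_{w(B)\le10p}\Big|\sum_i\varepsilon_i\mathbf 1\{z_i\in B\}\Big|\le Ck\,\rho(p)/p.$$

*Proof.* Regard cells as unit squares, and place each point uniformly in its cell. By Jensen's inequality, adding points with independent signs can only increase the first and second moments of such a maximum. A Poisson variable of mean $k$ is at least $k$ with probability at least $1/2$. At the cost of a factor $2$, we may therefore use a signed homogeneous Poisson process of intensity $\lambda=k/(pN)$.

Let $H=\lceil\min(p,N)\rceil$ and $H_l=2^lH$. Level $0$ consists of the cells with $|r-v|<4H$. Level $l\ge1$ consists of those with $2H_l\le|r-v|<4H_l$. Cut level $l$ into pieces along strips of $H_l$ columns. A nonempty level has at most $2N/H_l$ pieces, each contained in a rectangle of area $9H_l^2$.

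For a piece $Q$, let $X_Q$ be the maximum over all bands of the absolute signed count in $B\cap Q$. A band is the difference of two regions lying under nondecreasing curves. Given $\nu$ points in the rectangle, (A2) and the Efron–Stein inequality bound the second moment by $C\nu\log^{3/2}(e+\nu)$. Averaging over the Poisson variable $\nu$ gives
$$\mathbb EX_Q^2\le C\lambda H_l^2\log^{3/2}(e+\lambda H_l^2),\qquad \lambda H_l^2\le4^{l+1}p/g.$$
Summing $\mathbb EX_Q$ over level $0$ gives at most $C\sqrt{kN/p}\,\log^{3/4}(e+p/g)$.

A level $l\ge1$ is nonempty only if $H<N$, in which case $H\ge p$. Suppose a band meets a piece at this level. By monotonicity, it contains a triangle of at least $2H_l^2$ cells next to the diagonal, within two strips of that piece. Each cell is counted for at most five pieces of the level. A band with $|B|\le10pN$ therefore meets at most $25pN/H_l^2$ of them. By Cauchy–Schwarz, level $l$ contributes at most
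$$\Big(\frac{25pN}{H_l^2}\Big)^{1/2}\Big(\sum_Q\mathbb EX_Q^2\Big)^{1/2}\le C\sqrt{\frac{kN}{2^lp}}\,\log^{3/4}\big(e+4^{l+1}p/g\big).$$
Summing over $l$ and using $N/k\le12g$ proves the lemma. ∎

*Proof of Proposition 3.2.* Since $\mathcal E_j\le11p$, we may assume $x\le n$.

**Step 1: a flow splits the loss.** Build a network with three kinds of edges:

- capacity $1$ from a source to each $v\in\Omega$;
- infinite capacity from $v$ to each cell of $D_v$;
- capacity $|\Omega|/(pN)$ from each cell to a sink.

The cheapest cut that has the cell set $Z$ on the source side has capacity
$$\frac{|\Omega|}{p}\Big(\frac{|Z|}N+p\,\big\langle\mathbf 1\{D_v\not\subseteq Z\}\big\rangle_\Omega\Big).$$
The union of the diagonal and all $D_v\subseteq Z$ is a band with at most $|Z|+N$ cells. So every cut has capacity at least $|\Omega|\Lambda/p$, where $\Lambda=L_p^*-1$. Fix a maximum flow $\phi(v,z)$. Its value is at least $|\Omega|\Lambda/p$.

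For a band $B$, define
$$u_B(v)=\sum_{z\notin B}\phi(v,z),\qquad \chi_B(v)=\mathbf 1\{D_v\not\subseteq B\}-u_B(v).$$
Both lie in $[0,1]$, because $D_v\subseteq B$ forces $u_B(v)=0$. The cells of $B$ absorb at most $|\Omega|w(B)/p$ units of flow. Consequently, for every band,
$$M(B):=w(B)+p\langle u_B\rangle_\Omega-\Lambda\ge0,\qquad L_{p,\Omega}(B)-\Lambda=M(B)+p\langle\chi_B\rangle_\Omega.\tag{3}$$
Both terms in this decomposition are nonnegative. It will therefore suffice to control $\chi_B$ up to a constant factor.

**Step 2: three deviations.** Let $B^*$ minimize $L_{p,\Omega}$, and set
$$\Delta_1=\max_{w(B)\le10p}\big|\langle u_B\rangle_{T_1}-\langle u_B\rangle_\Omega\big|,$$
$$\Delta_2=\max_{B\text{ a grid band}}\big(\langle\chi_B\rangle_\Omega-2\langle\chi_B\rangle_{T_1}\big)_+,$$
$$\Delta_3=|\mathrm{err}_{T_1}(B^*)-\mathrm{err}_\Omega(B^*)|.$$
We bound all three through exponential moments, so (A1) lets us sample with replacement.

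For $\Delta_1$, send a sampled item $v$ to the cell $z$ with probability $\phi(v,z)$, and otherwise to $\dagger$. Each cell is then reached with probability at most $1/(pN)$. Moreover,
$$u_B(v)=\sum_z\phi(v,z)-\mathbb P(z\in B\mid v).$$
The first term does not depend on $B$. Symmetrization, Jensen's inequality and Lemma B.2 bound the mean of $\Delta_1$ by $k^{-1/2}+C\rho(p)/p$. Bounded differences then give $p\Delta_1\le C(\rho(p)+p\sqrt{x/n})$, except with probability $e^{-x}$.

For $\Delta_2$, any $[0,1]$-valued $\chi$ satisfies
$$\mathbb E\exp\{k(\langle\chi\rangle_\Omega/2-\langle\chi\rangle_{T_1})\}\le1.$$
A union bound over grid bands gives $\Delta_2\le2(x+3\lceil N/h\rceil)/k$, except with probability $e^{-x}$. On this event, $p\Delta_2\le C(\sqrt{gp}+px/n)$.

Hoeffding's inequality gives $\Delta_3\le\sqrt{x/k}$, except with probability $2e^{-x}$.

**Step 3: conclusion.** For $B=B_j$, the definition of $\Delta_1$ and empirical optimality give
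$$0\le M(B)+p\langle\chi_B\rangle_{T_1}\le L_{p,T_1}(B)-\Lambda+p\Delta_1\le1+4h+p\Delta_3+p\Delta_1.$$
In particular, $L_{p,T_1}(B)-\Lambda\ge-p\Delta_1$. By (3),
$$0\le L_{p,\Omega}(B)-\Lambda\le2(1+4h+p\Delta_3+p\Delta_1)+p\Delta_2.$$
The loss on $\Omega$ is a weighted average of the losses on $T_1$ and $\Omega\setminus T_1$, with weight at most $1/2$ on $T_1$. Therefore
$$L_{p,\Omega\setminus T_1}(B)-\Lambda\le2\big(L_{p,\Omega}(B)-\Lambda\big)+p\Delta_1.$$
Step 2 and $1\le h\le2\rho(p)$ finish the proof. ∎

### B.3 Proof of Theorem 3.3

In the splitting step, the next unused item is uniform among the $N-d$ items not yet drawn. So the $3k$ draws are i.i.d. uniform on $[N]$, and $|\Omega|\ge N/2$. Given the draws, $(T_1,T_2,V)$ is a uniform sample without replacement from $\Omega$.

The parameter $t$ is independent of the last $k$ draws. Proposition 3.1 therefore gives
$$\mathbb P(\pi(V)\notin J_V)\le\frac2N\sum_v\mathbb P(\pi(v)\notin J_v)\le4\,\mathbb Ee^{-t}=\mathbb E\delta.$$

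Given the draws and $T_1$, the values $S_v-U_v$ for $v\in T_2$ and the value $S_V-U$ are exchangeable. Hence $\mathbb P(S_V-U>\hat s)\le\alpha-\mathbb E\delta$.

If neither event occurs, then $S_V\le\lfloor\hat s+U\rfloor$. Nesting gives $\pi(V)\in J_V\subseteq\hat B(V)$. ∎

### B.4 Proofs of Theorem 3.4 and Corollary 3.5

Write $\mu=\mu(\pi)$ and $\mathrm{OPT}=\mathrm{OPT}(\pi)$.

**Lemma B.3.** If $m\ge n$, every random band $\hat B$, however it depends on $T$, satisfies
$$|\mathrm{Size}_\pi-\mathbb Ew(\hat B)|\le C\sqrt{\mathbb Ew(\hat B)}.$$

*Proof.* The row $I_r=\{v:(v,r)\in\hat B\}$ is an interval containing $r$, and
$$\frac1m\sum_{v\notin T}|\hat B(v)|-w(\hat B)=\frac1m\sum_r\big(|I_r|/g-|T\cap I_r|\big).$$
We claim that for $0<\eta\le1$,
$$\mathbb E\max_{I\ni r}\Big(\big||T\cap I|-|I|/g\big|-\eta|I|/g\Big)_+\le C/\eta,$$
where the maximum is over intervals.

For upward deviations, let $T'$ contain each item independently with probability $(1+\eta/2)/g$. Couple it so that one of $T,T'$ contains the other. The inequality $(y-a)_+\le y^2/(4a)$ gives $\mathbb E|T\setminus T'|\le1/\eta$. Replace $T$ by $T'$ and split $I$ at $r$. This leaves two random walks with drift $-\eta/(2g)$ and step variance at most $2/g$, to which (A3) applies. For downward deviations, use the probability $(1-\eta/2)/g$ instead.

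Since $n\le m$ and $N\le2m$, the claim bounds the difference in the lemma by $\eta\,\mathbb Ew(\hat B)+C/\eta$. Take $\eta=(\mathbb Ew(\hat B))^{-1/2}$. ∎

**Lemma B.4.** Let $\tilde\mu=\langle|\pi(v)-v|+\mathrm{rad}_v\rangle_\Omega$. There are functions $R\ge0$ and $\xi\in[0,2]$ of the draws such that
$$L_p^*\le\mathrm{OPT}+R+p(\alpha+\xi)\quad\text{for all }p\ge0,$$
and
$$\mathbb ER\le C_\alpha\rho(\mu),\qquad \mathbb E(\xi+\delta)^2\le\frac{Cg}{g+\mu},\qquad \mathbb E\tilde\mu^2\le C_\alpha(g+\mu)^2.$$

*Proof.* By (A4), $\hat\lambda$ is binomial with $k$ trials and success probability $\tau\in[\mu/N,2\mu/N]$. We have $\mathbb E(1+\hat\lambda)^{-1}\le\min(1,1/(k\tau))$, and $\log^2$ is concave on $[e,\infty)$. Hence
$$\mathbb E\delta\le\frac{Cg}{g+\mu},\qquad \mathbb Et^2\le C_\alpha\log^2(e+\mu/g).\tag{4}$$

Integrating the tail in Proposition 3.1 gives
$$\mathbb E[\mathrm{rad}_v^2\mid t]\le C\big(g^2t^2+gt\,\kappa(\pi(v))\big).$$
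Averaging over $v$ and using (4) proves the bound on $\mathbb E\tilde\mu^2$.

Let $\eta=\min\{1,\sqrt{gt/(g+\mu)}\}$ and
$$\psi^\pm(r)=r\pm\big(\eta\kappa(r)+C_1gt/\eta\big).$$
Both maps are nondecreasing, because $\kappa$ is 1-Lipschitz. Call $v$ *bad* if $J_v\not\subseteq[\psi^-(\pi(v)),\psi^+(\pi(v))]$. For a large absolute constant $C_1$, Proposition 3.1 and the AM–GM inequality give $\mathbb P(v\text{ is bad}\mid t)\le5e^{-t}$.

Let $B$, with endpoints $a,b$, be a random band attaining $\mathrm{OPT}$, independent of the draws. Define the band
$$B'(v)=[\psi^-(a(v)),\psi^+(b(v))]\cap[N].$$
Since $\kappa(a(v))+\kappa(b(v))\le2\kappa(v)+|B(v)|$, its expected mean width given the draws is at most $\mathrm{OPT}+R$, where
$$R=\eta(\mu+\mathrm{OPT})+2C_1gt/\eta\le C_\alpha\big(\sqrt{gt(g+\mu)}+gt\big).$$
By (4), $\mathbb ER\le C_\alpha\rho(\mu)$.

If $\pi(v)\in B(v)$ and $v$ is not bad, then $J_v\subseteq B'(v)$. Put $f(v)=\mathbb P(\pi(v)\notin B(v))$. The bound on $L_p^*$ follows with
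$$\xi=\big|\langle f\rangle_\Omega-\langle f\rangle_{[N]}\big|+\langle\mathbf 1\{v\text{ is bad}\}\rangle_\Omega.$$
Given its size, $\Omega$ is a uniform subset of $[N]$, so the first term has second moment at most $1/N$. The second term lies in $[0,1]$ and has mean at most $10\,\mathbb Ee^{-t}$. Now (4) gives the remaining claim. ∎

*Proof of Theorem 3.4.* We may assume $n\ge n_0(\alpha)$, since otherwise $N\le C_\alpha g$. Let $K=K(\alpha)$ be a large constant, and set
$$j_0=\lceil K(1+\tilde\mu/g)\rceil,\qquad \bar p=j_0g.$$
Since $\tilde\mu\le2N$, we have $j_0\le n^2$ and $\bar p\le C_\alpha N$. Lemma B.4 gives $\mathbb E\bar p^2\le C_\alpha(g+\mu)^2$.

**Learning error.** Put $\mathcal E=\max_{1\le j\le j_0}\mathcal E_j$. Given the draws, Proposition 3.2 and a union bound show that its mean is at most
$$C\Big(\rho(\bar p)+\bar p\sqrt{\log(e+j_0)/n}\Big)\le C_\alpha\rho(\bar p).$$
Here we used $\bar p/\sqrt n=\sqrt{g\bar p}\,\sqrt{\bar p/N}$. By (2), $\mathbb E\mathcal E\le C_\alpha\rho(\mu)$.

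**Calibration error.** Condition on the draws and $T_1$, and put $\alpha'=\alpha-\delta\ge\alpha/2$. For $0\le s\le n^2+1$, define
$$\theta(s)=\big\langle\mathbb P_U(S_v-U>s)\big\rangle_{\Omega\setminus T_1},\qquad \omega(s)=\mathbb E_U\,w(B_{\lfloor s+U\rfloor}).$$
Both functions interpolate linearly between the integers. The function $\theta$ is nonincreasing from $1$ to $0$, and $\theta(j)=\mathrm{err}_{\Omega\setminus T_1}(B_j)$ for $j\ge1$.

If $\hat s>s$, then at least $k\alpha'-1$ calibration values exceed $s$. Integrating out the $U_v$ in the exponential moment and applying (A1), Hoeffding's inequality gives
$$\mathbb P(\hat s>s)\le\exp\{-2k(\alpha'-\theta(s)-1/k)_+^2\}.\tag{5}$$
Since $\theta$ is continuous, it follows that $\mathbb E(\alpha'-\theta(\hat s))_+^2\le C/n$.

**Large prices are rarely selected.** The band $|r-v|\le\sqrt{\bar p\tilde\mu}$ and Markov's inequality show that $L^*_{\bar p}\le1+3\sqrt{\bar p\tilde\mu}$. By Proposition 3.2, except with probability $Ce^{-x}$,
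$$\theta(j_0)\le\frac1K+\frac3{\sqrt K}+C\,\frac{\rho(\bar p)}{\bar p}+C\sqrt{x/n}.$$
Choose $K$ large and $x=c_\alpha n$ so that the right side is at most $\alpha/4$. Then (5) gives $\mathbb P(\hat s>j_0)\le Ce^{-c_\alpha n}$. This event contributes at most $CNe^{-c_\alpha n}\le C_\alpha g$ to $\mathbb Ew(\hat B)$.

**Combining the bounds.** For integers $0\le j\le j_0$, Lemma B.4 gives
$$w(B_j)\le\mathrm{OPT}+R+\mathcal E+jg\big(\alpha+\xi-\theta(j)\big).$$
For $j=0$, this holds because $\mathrm{OPT}\ge1$. Interpolating, on the event $\hat s\le j_0$ we obtain
$$\omega(\hat s)\le\mathrm{OPT}+R+\mathcal E+3g+\bar p\,\big(\xi+\delta+(\alpha'-\theta(\hat s))_+\big).$$
By Cauchy–Schwarz and $1/n\le2g/(g+\mu)$, the last term has mean at most $C_\alpha\sqrt{g(g+\mu)}$. Therefore
$$\mathbb Ew(\hat B)\le\mathrm{OPT}+C_\alpha\rho(\mu)\le C_\alpha(g+\mu).$$
Lemma B.3 converts mean width to test size at a cost of $C_\alpha\sqrt{g+\mu}\le C_\alpha\rho(\mu)$. ∎

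*Proof of Corollary 3.5.* The oracle's band covers at least a fraction $1-\alpha$ of the calibration items, and at least that fraction of the test items in expectation. It is thus feasible for $\mathrm{OPT}$, so its expected mean width is at least $\mathrm{OPT}$. Lemma B.3 gives $\mathrm{Size}_\pi(\mathrm{Oracle})\ge\mathrm{OPT}-C\sqrt{\mathrm{OPT}}$. Since $\sqrt{\mathrm{OPT}}\le C_\alpha\rho(\mu)$, Theorem 3.4 gives the result. ∎

### B.5 Proof of Theorem 3.6

**Lemma B.5.** Let $\sigma$ be a uniform permutation of $[M]$, where $M$ exceeds an absolute constant. For a fixed $G\subseteq[M]$, put
$$\Gamma(G)=\max_B\sum_{i\in G}\big(\mathbf 1\{\sigma(i)\in B(i)\}-|B(i)|/M\big),$$
with the maximum over bands in $[M]^2$. Then
$$\mathbb E\Gamma(G)\le C\sqrt{|G|}\log^{3/4}M,\qquad \mathbb E\Gamma([M])\ge c\sqrt M\log^{3/4}M.$$

*Proof.* Realize $\sigma$ as the ranks of independent uniforms $y_1,\dots,y_M$ with empirical distribution function $F$. The error $\zeta=\sup_y|F(y)-y|$ has mean at most $C/\sqrt M$. Let
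$$Z_s=\sup_{0\le\beta_1\le\dots\le\beta_s\le1}\ \sum_{i\le s}\big(\mathbf 1\{y_i\le\beta_i\}-\beta_i\big).$$
Reversing the indices and replacing $y$ by $1-y$ shows that the supremum of the negated sum has the same law. Also $\mathbb E\sup_\beta|\sum_i\varepsilon_i\beta_i|\le2\sqrt s$, by Doob's inequality. Symmetrization in both directions therefore gives
$$(\Upsilon_s-2\sqrt s)/4\le\mathbb EZ_s\le2\Upsilon_s.$$

Applying this to both endpoints of a band yields $\mathbb E\Gamma(G)\le2\,\mathbb EZ_{|G|}+2|G|\,\mathbb E\zeta$. By (A2), this proves the upper bound.

For the lower bound, let $Z_s^+$ and $Z_s^-$ be the suprema restricted to $\beta_i\ge1/2$ and to $\beta_i\le1/2$. Splitting $\beta_i$ into $\max(\beta_i,1/2)$ and $\min(\beta_i,1/2)$ gives $\mathbb EZ_s\le\mathbb EZ_s^++\mathbb EZ_s^-$. Shifting the $y_i$ by $1/2$ modulo $1$ gives $\mathbb EZ_s^+=\mathbb EZ_s^-$.

Take $s=\lfloor M/2\rfloor$. Given a nondecreasing sequence $\beta_i\ge1/2$, set $B(i)=[1,\max(MF(\beta_i),s)]$ for $i\le s$ and $B(i)=[M]$ otherwise. This is a band, and it shows that $\Gamma([M])\ge Z_s^+-M\zeta$. Now apply (A2). ∎

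*Proof of Theorem 3.6.* Taking $\pi$ to be the identity shows that $\mathrm{Exc}(\mu)+1\ge1/2$. We use two further constructions.

**Construction 1: shuffled clusters.** Fix an integer $q\ge1$ and put $M=\lfloor\mu/(2q)\rfloor$ and $\ell=Mq\le N/4$. Assume $M\ge M_0(\alpha)$.

Cut $[N]$ into blocks of length $\ell$. The remaining fraction $f<1/4$ of the items are fixed points of $\pi$. Cut each block into $M$ clusters of $q$ consecutive items. Independently in each block, let $\pi$ permute the clusters by a uniform permutation $\sigma$, preserving the order within clusters. Then $\mu(\pi)\le\ell\le\mu$.

*The benchmark.* In each block, expand a maximizer of $\Gamma([M])$ from clusters to items. Use the diagonal on the remainder. Suppose the resulting band covers a fraction $\gamma$ of the block items. Its mean width on those items is $\ell\gamma-q\bar\Gamma$, where $\bar\Gamma$ averages $\Gamma([M])$ over the blocks.

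Let $\beta=(1-\alpha-f)/(1-f)\in[1/3,1-\alpha]$. Use this band with probability $\alpha/2$, the band of whole blocks with probability $\beta-\alpha\gamma/2$, and the diagonal otherwise. The mixture has coverage at least $f+(1-f)\beta=1-\alpha$. By Lemma B.5,
$$\mathbb E\,\mathrm{OPT}(\pi)\le1+\ell(1-\alpha-f)-c\alpha q\sqrt M\log^{3/4}M.\tag{6}$$

*The procedure.* Define its gain in a block as the sum, over the test items of that block, of
$$\mathbf 1\{\pi(v)\in\hat{\mathcal C}(v)\}-|\hat{\mathcal C}(v)|/\ell.$$
Suppose each block has expected gain at most $q\Psi$, with $\Psi\ge0$. Validity and $N\le2m$ then give
$$\mathbb E\,\mathrm{Size}_\pi\ge\ell(1-\alpha-f)-2q\Psi.\tag{7}$$

First take $q=1$ and an arbitrary valid procedure. Given $T$ and the relative calibration order, each test item in a block has a uniform rank in that block. So we may take $\Psi=0$, and (6) and (7) give
$$\mathrm{Exc}(\mu)+1\ge c_\alpha\sqrt\mu\,\log^{3/4}(e+\mu).\tag{8}$$
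For bounded $\mu$, the identity permutation already gives (8).

Now take a band procedure that sees the absolute calibration ranks. Set $q=\max(1,\lfloor\epsilon g\rfloor)$, where $\epsilon=\epsilon(\alpha)$ is small. In a given block, let $G$ be the set of clusters meeting $T$. Then $\mathbb E|G|\le Mq/g$.

Fix one of the $q$ offsets within a cluster. Restricting the output to the rows and columns with this offset gives a band $B$ in $[M]^2$. The corresponding item $v$ of cluster $i$ has $|\hat{\mathcal C}(v)|\ge q(|B(i)|-1)$. This offset therefore contributes at most
$$1+\sum_i\big(\mathbf 1\{\sigma(i)\in B(i)\}-|B(i)|/M\big)$$
to the gain, where the sum runs over the clusters whose item $v$ is a test item.

The terms with $i\in G$ are absent when $q=1$. Otherwise their index set is determined by $T$, which is independent of $\sigma$. Lemma B.5 then bounds their expected sum by $C\sqrt{\epsilon M}\log^{3/4}M$.

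For $i\notin G$, the value $\sigma(i)$ is uniform outside $\sigma(G)$, given the observations. These terms have expected sum at most
$$\mathbb E\max_{I\text{ an interval}}\big(|G||I|/M-|I\cap\sigma(G)|\big)\le C\sqrt M,$$
by (A1) and the Dvoretzky–Kiefer–Wolfowitz inequality.

Thus we may take $\Psi=C\sqrt M+C\sqrt{\epsilon M}\log^{3/4}M$. Choose $\epsilon$ small and $M_0$ large. Subtracting (6) from (7) gives, for $\mu\ge C_\alpha g$,
$$\mathrm{Exc}(\mu)+1\ge c_\alpha q\sqrt M\log^{3/4}M\ge c_\alpha\rho(\mu).\tag{9}$$

**Construction 2: a hidden shift.** We show that every valid procedure satisfies
$$\mathrm{Exc}(\mu)+1\ge c_\alpha\sqrt{g(g+\mu)}.\tag{10}$$
For bounded $g$, this follows from (8) and the identity permutation. So assume $g\ge C_\alpha$. Put $z=\lfloor\alpha N/4\rfloor$ and $d=\lfloor\min(\mu/3,z/4)\rfloor$. Then $n+1\le z/2$.

For an integer $0\le s\le z/4$, define a law $\mathbb P_s$ on true orders as follows. Starting from the predicted order, move the first $d$ items to the end. Move a uniformly chosen set of $d+s$ of the last $z$ items to the front. Keep all other relative orders.

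Under $\mathbb P_s$, every $v$ with $z<v\le N-z$ has $\pi(v)=v+s$. Under $\mathbb P_0$, we have $\mu(\pi)\le3d\le\mu$ and $\mathrm{OPT}(\pi)=1$. Validity implies
$$\mathbb P_s\big(V+s\in\hat{\mathcal C}(V)\big)\ge1-\alpha-2z/N\ge1/4.$$

Given $T$ and $V$, the observations depend only on which calibration items among the last $z$ were moved. Reveal this information for further items until exactly $n+1$ are revealed. The number moved among them is a sufficient statistic and is hypergeometric.

The laws of this count for $s$ and $s+1$ have monotone likelihood ratio. Their total variation distance is therefore the largest difference between their distribution functions. Coupling them by moving one extra item shows that this equals
$$\frac{n+1}{z}\,\max_x\mathbb P(W=x),$$
where $W$ counts marked items in a sample of $n$ from $z-1$ items, $d+s$ of which are marked.

A hypergeometric variable is distributed as a sum of independent Bernoulli variables, so its atoms are at most $C(1+\operatorname{Var}W)^{-1/2}$. Here $\operatorname{Var}W\ge cnd/z$. The distance between consecutive laws is thus at most $C_\alpha/\sqrt{g(g+\mu)}$.

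Take $s_0=\lfloor c_\alpha\sqrt{g(g+\mu)}\rfloor$, with $c_\alpha$ small enough that $s_0\le z/4$ and these distances sum to at most $1/8$. Then $\mathbb P_0(V+s\in\hat{\mathcal C}(V))\ge1/8$ for every $0\le s\le s_0$. Summing over $s$ gives $\mathbb E_0|\hat{\mathcal C}(V)|\ge(s_0+1)/8$, which proves (10).

Part (b) follows from (8) and (10). Part (a) follows from (9) when $\mu\ge C_\alpha g$. In the remaining case $\rho(\mu)\le C_\alpha g$, and it follows from (10). ∎
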